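# LOWER BOUNDS FROM ONE LINEAR SYSTEM AND AN ASYMPTOTICALLY EXACT TERMINATION TEST FOR CONTACT STRUCTURAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study termination tests for the stiffness maximization of a discrete structure in frictionless unilateral contact. The stiffness matrix is linear in the design, voids are permitted, and some admissible design is stable. Patriksson and Petersson proved that a lower bound on the optimal value, computed from one linear system, converges under additional conditions on the iterates and the optimal structure. We give two procedures that need no such conditions. Each solves one linear system in exact arithmetic and applies to any feasible sequence approaching the set of saddle points.

The first procedure certifies the current design. Its error is eventually bounded by a constant times the distance to the saddle points, and this order is sharp. The second also corrects the design, and it is asymptotically exact. For each $\eta\in(0,1)$ there is a neighbourhood of the saddle points, independent of the tolerance $\varepsilon$, in which it certifies accuracy $\varepsilon$ whenever the error of the upper bound is at most $(1-\eta)\varepsilon$. Neither uniqueness, strict complementarity nor stability of an optimal design is assumed.

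**Key words.** structural optimization, unilateral contact, lower bounds, termination criterion, subgradient method

## 1. Introduction

In topology optimization a given amount of material is distributed over a domain, parts of which may be left empty. If the goal is stiffness and the structure can touch a rigid obstacle, the result is a convex–concave saddle problem in the displacements $u$ and the design $h$ [15]. Every admissible displacement gives an inexpensive upper bound $\psi(u)$ on the saddle value $\Pi^*$. To stop an iterative method one also needs a lower bound.

Patriksson and Petersson [14] obtain such a bound, $\underline\varphi(h,\lambda)$, by dualizing the contact conditions with multipliers $\lambda$. It costs one linear system, in place of a contact analysis. Their main theorem on termination [14, Thm. 3.7] states that the bound tends to $\Pi^*$ under two conditions. The multipliers must converge to an optimal vector, and the pairs $(h,\lambda)$ must eventually lie in a polyhedral product set on which $\underline\varphi$ is finite.

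They verify the second condition when there are no voids, and when there is no contact. When both are present they need a convergent design sequence, restrictions on the multipliers and loads, and a nonsingularity property of the optimal design. They observe that this property can fail, for instance when the optimal structure merely rests on the obstacle. No rate is proved.

We improve this theorem in two ways, assuming only that the iterates $(u^k,h(k))$ are feasible and that their distance $\delta_k$ to the saddle points tends to zero.

First, we construct multipliers $\lambda^k$ such that
$$0\le \Pi^*-\underline\varphi(h(k),\lambda^k)\le c\,\delta_k$$
for all large $k$ (Theorem 3.3). One linear system gives both the multipliers and the bound. A new multiplier rule is necessary: with the rules of [14], the bound can equal $-\infty$ at every iteration.

Second, we remove the dependence on the rate at which the designs converge. Fix $\eta\in(0,1)$. From some iteration on, the same for all $\varepsilon>0$, one linear system gives a corrected design and a lower bound $\ell_k$ such that
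$$\psi(u^k)-\Pi^*\le\varepsilon\quad\Longrightarrow\quad 0\le\Pi^*-\ell_k\le\eta\varepsilon$$
(Theorem 3.6). Here $\varepsilon$ may be smaller than any power of $\delta_k$. Apart from the factor $1-\eta$ in the tolerance, the method can then be stopped as early as if $\Pi^*$ were known. Section 4 shows that lower bounds assembled from the subgradients of the iterates do not have this property.

Both results are local. Their constants depend on the data and can be exponential in the problem size. We make no claim about mesh independence or rounding errors.

## 2. Problem Statements

**2.1. The Equilibrium Problem.** We use the model and notation of [14]. A design $h\in\mathbb R^m_+$ has the stiffness matrix $K(h)=\sum_{i=1}^m h_iK_i$, where the $K_i$ are symmetric positive semidefinite $n\times n$ matrices. The load is $f\in\mathbb R^n$ and the initial gaps are $g\in\mathbb R^r$. The $r\times n$ contact matrix $C$ satisfies $CC^T=I$. Put
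$$\Pi(u,h)=\tfrac12u^TK(h)u-f^Tu,\qquad \mathcal U=\{u\in\mathbb R^n\mid Cu\le g\}.$$
A point $u\in\mathcal U$ minimizes $\Pi(\cdot,h)$ over $\mathcal U$ if and only if
$$K(h)u+C^T\lambda=f,\qquad \lambda^T(Cu-g)=0 \tag{1}$$
for some $\lambda\ge0$. In that case $\lambda$ equals
$$\tilde\lambda(u,h)=\max\{0,\,C(f-K(h)u)\}, \tag{2}$$
where the maximum is componentwise. Formula (2) is the multiplier rule used in the computations of [14].

**2.2. The Design Optimization Problem.** Given finite bounds $0\le\underline h\le\overline h$ and a volume $V$, let
$$\mathcal H=\{h\in\mathbb R^m\mid 1^Th=V,\ \underline h\le h\le\overline h\}.$$
As in [14], we assume that $K(h)$ is positive definite for at least one $h\in\mathcal H$. Define
$$\psi(u)=\max_{h\in\mathcal H}\Pi(u,h),\qquad \varphi(h)=\inf_{u\in\mathcal U}\Pi(u,h).$$
The function $\psi$ is convex and coercive, and $\mathcal H$ is compact. By the minimax theorem, the saddle points of $\Pi$ form a nonempty compact set $\mathcal U^*\times\mathcal H^*$. Here $\mathcal U^*$ minimizes $\psi$ over $\mathcal U$, $\mathcal H^*$ maximizes $\varphi$ over $\mathcal H$, and both optimal values equal $\Pi^*$. We write
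$$\delta(u,h)=\operatorname{dist}\big((u,h),\,\mathcal U^*\times\mathcal H^*\big).$$
All norms are Euclidean.

The lower bound of [14] is
$$\underline\varphi(h,\lambda)=\inf_{u\in\mathbb R^n}\{\Pi(u,h)+\lambda^T(Cu-g)\}.$$
For $u\in\mathcal U$, $h\in\mathcal H$ and $\lambda\ge0$, weak duality gives
$$\underline\varphi(h,\lambda)\le\varphi(h)\le\Pi^*\le\psi(u). \tag{3}$$

Let $\mathcal Z^*$ be the set of $(h,\lambda)\in\mathcal H\times\mathbb R^r_+$ with $\underline\varphi(h,\lambda)=\Pi^*$. For any $u^*\in\mathcal U^*$,
$$\underline\varphi(h,\lambda)\le\Pi(u^*,h)+\lambda^T(Cu^*-g)\le\psi(u^*)=\Pi^*.$$
Hence, whichever $u^*$ is chosen, a pair in $\mathcal H\times\mathbb R^r_+$ belongs to $\mathcal Z^*$ if and only if
$$K(h)u^*+C^T\lambda=f,\qquad\lambda^T(Cu^*-g)=0,\qquad\Pi(u^*,h)=\Pi^*. \tag{4}$$
These equations are linear in $(h,\lambda)$, and the first determines $\lambda$ from $h$. Thus $\mathcal Z^*$ is a polytope. By (1), it contains $(h^*,\tilde\lambda(u^*,h^*))$ for every saddle point $(u^*,h^*)$.

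## 3. Lower bounds and termination for the saddle problem

**3.1. Motivation.** Several other sources of lower bounds have appeared since [14]. Averaging the linearizations of a convex function and minimizing over a bounded region gives ergodic bounds and accuracy certificates [9, 12, 13]; see [4] for recent results. These match worst-case guarantees of a method, but need not be comparable to the error actually attained. For the Lasso, a similar discrepancy motivated the dual extrapolation of [11].

Contact design problems can also be written as quadratically constrained or second-order cone programs and solved by general convex methods [6, 7]. This replaces the given algorithm and requires a sequence of linear systems. The local analyses of Newton-type methods in [10, 20, 21] assume nondegeneracy or second-order sufficiency. They measure the accuracy of a step by a power of the primal–dual error. For linear programs, Ye [22] terminates interior point methods by one projection, using strict complementarity. We know of no earlier result giving an asymptotically exact test from one linear system on every instance of the present problem.

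Our tools have the following origins. Lemma 3.1 is a form of the theorem of Dikin, Stewart and Todd on weighted projections [2, 17, 18], and its proof is Stewart's sign argument. The system in Procedure B is a stabilized Newton step in the sense of Wright [20], taken in Dikin's affine scaling metric. Comparing multipliers with the square root of a residual comes from constraint identification [3, 21]. Separating variables at a large multiplicative gap is used in [19].

**3.2. Assumptions.** The iterates may come from any method. We require only
$$u^k\in\mathcal U,\qquad h(k)\in\mathcal H,\qquad \delta_k:=\delta(u^k,h(k))\to0. \tag{5}$$
Neither sequence has to converge. Linear systems are solved exactly. If a system has several solutions, any of them may be used. Unless stated otherwise, constants depend only on the problem data.

We use Hoffman's theorem [5]: if $P=\{z\mid Az\le b\}$ is nonempty, then $\operatorname{dist}(z,P)\le c\,\|\max\{0,Az-b\}\|$ for some $c$ and all $z$.

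**3.3. Certifying the current design.** A structure that is held only by the obstacle has a finite bound $\underline\varphi$ only if the contact forces balance the load exactly. We therefore compute these forces as reactions. The difficulty is to keep them nonnegative when some elements are nearly void.

Given $(u,h)$, put $R(\lambda)=f-K(h)u-C^T\lambda$. Let $C_J$ consist of the rows of $C$ indexed by $J$. The parameter $\beta$ below is initially $1$ and is retained between calls.

**Procedure A**

**Step 1 (Truncation):** Let $\lambda'=\tilde\lambda(u,h)$. While some $j$ satisfies $0<\lambda'_j<\beta\|R(\lambda')\|$, set one such component to zero. Let $J=\{j\mid\lambda'_j>0\}$.

**Step 2 (Linear system):** Solve
$$K(h)v+C_J^T\lambda_J=f,\qquad C_Jv=C_Ju, \tag{6}$$
and put $\lambda_j=0$ for $j\notin J$. If (6) is inconsistent, return no bound.

**Step 3 (Bound):** If $\lambda\ge0$, return $\lambda$ and
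$$\underline\varphi(h,\lambda)=\Pi(v,h)+\lambda^T(Cu-g). \tag{7}$$
Otherwise double $\beta$ and return no bound.

Identity (7) holds because $v$ is stationary for the convex function defining $\underline\varphi(h,\lambda)$, and $\lambda^TCv=\lambda^TCu$.

**LEMMA 3.1.** *There is $\chi\ge1$ such that*
$$\|\nu\|\le\chi\,\|K(h)d+C_J^T\nu\|$$
*for all $h\ge0$, all $J\subset\{1,\dots,r\}$, all $\nu\in\mathbb R^J$ and all $d$ with $C_Jd=0$.*

*Proof.* Factor $K_i=B_i^TB_i$ and stack the $B_i$ into a matrix $B$. Then $K(h)=B^TDB$ with $D$ diagonal and nonnegative. Put $\sigma=DBd$. Let $\mathcal K$ be the closed cone of pairs $(\sigma',\nu')$ in which $\nu'\in\mathbb R^J$ is arbitrary and each $\sigma'_p$ is zero or has the sign of $\sigma_p$. In particular, $\sigma'_p=0$ if $\sigma_p=0$.

Suppose that $(\sigma',\nu')\in\mathcal K$ and $B^T\sigma'+C_J^T\nu'=0$. Multiplication by $d^T$ gives $\sum_p\sigma'_p(Bd)_p=0$. Each term with $\sigma'_p\ne0$ is positive, so $\sigma'=0$. Then $\nu'=0$, since $C_J$ has independent rows.

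By compactness of the unit sphere, $\|(\sigma',\nu')\|\le\chi_{\mathcal K}\|B^T\sigma'+C_J^T\nu'\|$ on $\mathcal K$. Apply this to $(\sigma,\nu)$. Only finitely many cones $\mathcal K$ can occur, and the lemma follows. ∎

**LEMMA 3.2.** *There is $c>0$ such that every $z\in\mathbb R^{m+r}_+$ satisfies $z\ge\gamma z^\circ$ for some $z^\circ\in\mathcal Z^*$ and some $\gamma\in[0,1]$ with $\gamma\ge1-c\operatorname{dist}(z,\mathcal Z^*)$.*

*Proof.* Let $z^1,\dots,z^N$ be the vertices of $\mathcal Z^*$, and let
$$\gamma(z)=\max\Big\{\sum_js_j\ \Big|\ s\ge0,\ \sum_js_j\le1,\ \sum_js_jz^j\le z\Big\}.$$
This linear program is feasible and bounded for every $z\ge0$. By duality, $\gamma$ is a minimum of finitely many affine functions on $\mathbb R^{m+r}_+$, and hence Lipschitz continuous. It equals $1$ on $\mathcal Z^*$. If $\gamma(z)>0$, take $z^\circ=\sum_js_jz^j/\gamma(z)$ with $s$ optimal. Otherwise any $z^\circ\in\mathcal Z^*$ will do. ∎

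**THEOREM 3.3.** (Unconditional convergence of the lower bound) *There are $c,\delta_0>0$, depending only on the data, with the following property. Let (5) hold, and apply Procedure A to the successive iterates. At all but at most $\lceil\log_2\chi\rceil$ of the iterations with $\delta_k\le\delta_0$, it returns $\lambda^k\ge0$ such that*
$$\Pi^*-c\,\delta_k\le\underline\varphi(h(k),\lambda^k)\le\varphi(h(k))\le\Pi^*. \tag{8}$$
*In particular, $\psi(u^k)-\underline\varphi(h(k),\lambda^k)\to0$.*

*Proof.* We omit the index $k$. If (6) has a solution, then $d=v-u$ satisfies
$$C_Jd=0,\qquad K(h)d+C_J^T(\lambda-\lambda')_J=R(\lambda').$$
Lemma 3.1 gives
$$\|\lambda-\lambda'\|\le\chi\|R(\lambda')\|. \tag{9}$$
After Step 1 we have $\lambda'_j\ge\beta\|R(\lambda')\|$ for $j\in J$. Thus $\lambda\ge0$ whenever $\beta\ge\chi$. It follows that $\beta$ is doubled at most $\lceil\log_2\chi\rceil$ times and never exceeds $2\chi$. It remains to show, for small $\delta$, that (6) is consistent and that the right-hand side of (7) is at least $\Pi^*-O(\delta)$.

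Let $\delta\le1$, let $(u^*,h^*)$ be a nearest saddle point, and put $\lambda^*=\tilde\lambda(u^*,h^*)$. By local Lipschitz continuity and (1), both $\|\tilde\lambda-\lambda^*\|$ and $\|R(\tilde\lambda)\|$ are $O(\delta)$. The rows of $C$ have unit length, so each of the at most $r$ deletions in Step 1 multiplies $\|R\|$ by at most $1+\beta$. Also $\|\lambda'-\tilde\lambda\|=\|R(\lambda')-R(\tilde\lambda)\|$. Therefore
$$\|R(\lambda')\|=O(\delta),\qquad\|\lambda'-\lambda^*\|=O(\delta). \tag{10}$$

Apply Lemma 3.2 to $(h,\lambda')$. It yields $(h^\circ,\lambda^\circ)\in\mathcal Z^*$ and $\gamma=1-O(\delta)$ with $h\ge\gamma h^\circ$ and $\lambda'\ge\gamma\lambda^\circ$. For small $\delta$ we have $\gamma\ge1/2$, so $\lambda^\circ$ vanishes outside $J$.

Put $E=\frac12(u^*)^TK(h^\circ)u^*$, a bounded quantity. By (4),
$$f=K(h^\circ)u^*+C^T\lambda^\circ,\qquad\Pi^*=-E-g^T\lambda^\circ.$$
If $C_Jv=C_Ju$, then $(\lambda^\circ)^TCv=(\lambda^\circ)^TCu\le g^T\lambda^\circ$. For every such $v$,
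$$\begin{aligned}\Pi(v,h)&\ge\tfrac\gamma2v^TK(h^\circ)v-(u^*)^TK(h^\circ)v-g^T\lambda^\circ\\&\ge-E/\gamma-g^T\lambda^\circ=\Pi^*-O(\delta).\end{aligned} \tag{11}$$
A convex quadratic function that is bounded below on an affine set attains its minimum there. The optimality conditions of this minimization are (6), which is therefore consistent.

Finally, (9) and (10) give $\|\lambda-\lambda^*\|=O(\delta)$. Hence
$$\lambda^T(Cu-g)=(\lambda^*)^T(Cu^*-g)+O(\delta)=O(\delta).$$
Together with (3), (7) and (11), this proves (8). The last assertion follows from the continuity of $\psi$. ∎

**3.4. An asymptotically exact termination criterion.** By (3), no choice of multipliers gives a better bound than $\varphi(h(k))$. To go further we correct the design and the contact forces together.

**3.4.1. A quadratically constrained formulation.** Let $E_i(u)=\frac12u^TK_iu$, $M=2m+r$ and $x=(u,\tau,s)\in\mathbb R^{n+1+m}$. Dualizing the linear program that defines $\psi$ gives the problem
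$$\min\ q_0(x)\quad\text{subject to}\quad q_i(x)\le0,\quad i=1,\dots,M, \tag{12}$$
where
$$q_0(x)=\sum_{i=1}^m\underline h_iE_i(u)-f^Tu+(V-1^T\underline h)\tau+(\overline h-\underline h)^Ts$$
and, for $i\le m$ and $j\le r$,
$$q_i(x)=E_i(u)-\tau-s_i,\qquad q_{m+i}(x)=-s_i,\qquad q_{2m+j}(x)=(Cu-g)_j.$$
All these functions are convex and at most quadratic. Write $q=(q_1,\dots,q_M)$ and
$$L(x,y)=q_0(x)+y^Tq(x),\qquad Q(y)=\nabla_x^2L(x,y),\qquad\theta(y)=\inf_xL(x,y).$$

The function $L$ is affine in $(\tau,s)$. The coefficients of these variables vanish exactly when
$$y=y(h,\lambda):=(h-\underline h,\ \overline h-h,\ \lambda)\quad\text{with }1^Th=V.$$
In that case $L(x,y)=\Pi(u,h)+\lambda^T(Cu-g)$. Consequently,
$$y\ge0,\ \theta(y)>-\infty\quad\Longrightarrow\quad y=y(h,\lambda),\ \ h\in\mathcal H,\ \ \lambda\ge0,\ \ \theta(y)=\underline\varphi(h,\lambda). \tag{13}$$

For $u\in\mathcal U$, define $x(u)$ by setting $s_i=\max\{0,E_i(u)-\tau\}$ and choosing $\tau$ among the breakpoints $E_1(u),\dots,E_m(u)$ so as to minimize $q_0$. This point is feasible in (12) and stays bounded when $u$ does. Linear programming duality gives $q_0(x(u))=\psi(u)$.

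For feasible $x$ and $y\ge0$, define the residual
$$\rho(x,y)=\|\nabla_xL(x,y)\|-y^Tq(x).$$
At $x=x(u)$ and $y=y(h,\tilde\lambda(u,h))$ it equals
$$\|R(\tilde\lambda)\|+\psi(u)-\Pi(u,h)+\tilde\lambda^T(g-Cu).$$
This expression is locally Lipschitz in $(u,h)$ and vanishes at saddle points. Thus (12) has a Karush–Kuhn–Tucker point, its optimal value is $\Pi^*$, and
$$\rho=O(\delta(u,h))\quad\text{for }\delta(u,h)\le1. \tag{14}$$
Fix a solution $x^*$ of (12). Its multipliers form the nonempty polyhedron
$$\mathcal Y^*=\{y\ge0\mid\nabla_xL(x^*,y)=0,\ y^Tq(x^*)=0\}.$$

**3.4.2. The procedure.** The input consists of $(u,h)\in\mathcal U\times\mathcal H$, a tolerance $\varepsilon>0$ and a number $\eta\in(0,1)$.

**Procedure B**

**Step 0 (Initialization):** Let $x=x(u)$, $y=y(h,\tilde\lambda(u,h))$ and $\rho=\rho(x,y)$. Put $\omega=\eta/4$, $\kappa=5\varepsilon/\omega$ and $p_i=\nabla q_i(x)$.

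**Step 1 (Rounding):** Choose $t\in\{1\}\cup\{y_i\mid0<y_i<1\}$ to minimize
$$\zeta(t)=\frac1t\Big(\sqrt\rho+\sum_{i:\,y_i<t}y_i\Big).$$
Obtain $y'$ from $y$ by setting the components smaller than $t$ to zero.

**Step 2 (Linear system):** Solve
$$\Big(Q(y')+\frac1\kappa\sum_i(y'_i)^2p_ip_i^T\Big)d=-\nabla_xL(x,y')-\frac1\kappa\sum_i(y_i')^2q_i(x)\,p_i, \tag{15}$$
and put
$$w_i=\frac{y_i'}\kappa\big(q_i(x)+p_i^Td\big),\qquad\hat y_i=y_i'(1+w_i). \tag{16}$$

**Step 3 (Bound):** If (15) is inconsistent or $\|w\|>\omega$, return no bound. Otherwise return $\hat y$ and $\ell=q_0(x)-\Gamma(d,w)/(1-\omega)$, where
$$\Gamma(d,w)=-\sum_iy'_i(1+w_i)\,q_i(x)+\tfrac12d^TQ(y')d.$$

For $i\le m$, the vector $p_i$ involves only $\tau$, $s_i$ and the displacements of element $i$. The variables $s_i$ can therefore be eliminated from (15) element by element. For nodal contact conditions, what remains has the element connectivity pattern of the stiffness matrix, bordered by one row and one column.

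**3.4.3. Propositions.** The first lemma turns a small residual into a small *relative* error in the multipliers.

**LEMMA 3.4.** *Let $(x,y)$ range over a bounded set, with $x$ feasible and $y\ge0$. There is $c>0$, depending on this set and the data, such that the following holds for all $\eta\in(0,1)$. If $\rho(x,y)\le c\,\eta^{2M+2}$, then the vector $y'$ of Step 1 satisfies*
$$y^*_i=y'_i(1+w_i^*),\quad i=1,\dots,M,\qquad\text{for some }y^*\in\mathcal Y^*\text{ and }\|w^*\|\le\eta/8. \tag{17}$$

*Proof.* We may assume $\rho<1$. Expanding $L(x^*,y)=\Pi^*+y^Tq(x^*)$ around $x$ gives
$$-y^Tq(x^*)+\tfrac12(x^*-x)^TQ(y)(x^*-x)=\Pi^*-L(x,y)-\nabla_xL(x,y)^T(x^*-x).$$
Both terms on the left are nonnegative. The right-hand side is at most $O(\rho)$, because $q_0(x)\ge\Pi^*$. Hence $|y^Tq(x^*)|=O(\rho)$ and $\|Q(y)(x^*-x)\|=O(\sqrt\rho)$. The second estimate gives $\|\nabla_xL(x^*,y)\|=O(\sqrt\rho)$. By Hoffman's theorem, $\operatorname{dist}(y,\mathcal Y^*)=O(\sqrt\rho)$. For the chosen $t$ it follows that
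$$\operatorname{dist}(y',\mathcal Y^*)\le c_1\,t\,\zeta(t). \tag{18}$$

We next show that
$$\zeta(t)\le(M+1)\vartheta,\qquad\text{where }\vartheta=\rho^{1/(2M+2)}. \tag{19}$$
Raising an argument in $(0,1]$ to the next candidate of Step 1 does not increase $\zeta$. Thus $t$ minimizes $\zeta$ over all of $(0,1]$. If $\rho=0$, the minimum is zero. Otherwise, one of the $M+1$ intervals $[\vartheta^{j+1},\vartheta^j)$, $j=0,\dots,M$, contains no component of $y$. For this $j$,
$$\zeta(\vartheta^j)\le\frac{\vartheta^{M+1}+M\vartheta^{j+1}}{\vartheta^j}\le(M+1)\vartheta,$$
which proves (19).

Let $\mathcal S$ be the subspace of vectors that vanish wherever $y'$ does. There are finitely many such subspaces, and disjoint polyhedra have positive distance. By (18) and (19), $\mathcal S$ therefore meets $\mathcal Y^*$ once $\rho$ is below a fixed positive number.

Hoffman's theorem, applied to $\mathcal Y^*\cap\mathcal S$, now gives a point $y^*$ of this set with $\|y^*-y'\|\le c_2\,t\,\zeta(t)$. One constant $c_2$ serves for all $\mathcal S$. Put $w_i^*=(y_i^*-y_i')/y_i'$ if $y_i'>0$, and $w_i^*=0$ otherwise. The nonzero components of $y'$ are at least $t$, so
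$$\|w^*\|\le c_2\,\zeta(t)\le c_2(M+1)\rho^{1/(2M+2)}.$$
This is at most $\eta/8$ if $c$ is small enough. ∎

The next lemma involves no constants that depend on the data.

**LEMMA 3.5.** *Let $x$ be feasible in (12), let $y'\ge0$, and perform Steps 2 and 3.*

(a) *If a bound is returned, then $\hat y\ge0$ and $\ell\le\theta(\hat y)\le\Pi^*$.*

(b) *If (17) holds and $G:=q_0(x)-\Pi^*\le\varepsilon$, then a bound is returned, and $\ell\ge\Pi^*-\eta\varepsilon$.*

*Proof.* Write $Q'=Q(y')$, and let $y^w$ have the components $y'_i(1+w_i)$. Consider the affine set
$$\mathcal A=\{(d,w)\mid Q'd+\nabla_xL(x,y^w)=0\}.$$
Substituting (16) into (15) shows that the pair computed in Step 2 belongs to $\mathcal A$.

(a) Let $(d,w)$ be any point of $\mathcal A$ with $\|w\|\le\omega$. Then $y^w\ge(1-\omega)y'\ge0$, so $Q(y^w)\succeq(1-\omega)Q'$. For every $z$,
$$L(x+z,y^w)\ge L(x,y^w)-d^TQ'z+\frac{1-\omega}2z^TQ'z\ge L(x,y^w)-\frac{d^TQ'd}{2(1-\omega)}.$$
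Since $(y^w)^Tq(x)\le0$, this and weak duality give
$$q_0(x)-\frac{\Gamma(d,w)}{1-\omega}\le\theta(y^w)\le\Pi^*.$$
This proves (a). It also shows that
$$\Gamma(d,w)\ge(1-\omega)G\qquad\text{for all }(d,w)\in\mathcal A\text{ with }\|w\|\le\omega. \tag{20}$$

(b) We first construct a point of $\mathcal A$ at which $\Gamma$ is at most slightly larger than $G$. Let $y^*$ and $w^*$ be as in (17), so that $\|w^*\|\le\omega/2$. Put $Q^*=Q(y^*)$ and $e=x-x^*$. Then $\nabla_xL(x,y^*)=Q^*e$ and $L(x,y^*)=\Pi^*+\frac12e^TQ^*e$. The second identity can be written
$$G=-(y^*)^Tq(x)+\tfrac12e^TQ^*e. \tag{21}$$

Since $0\preceq Q^*\preceq(1+\omega/2)Q'$, the range of $Q^*$ lies in that of $Q'$. Choose $d^*$ with $Q'd^*=-Q^*e$. Then $(d^*,w^*)\in\mathcal A$. The Cauchy–Schwarz inequality gives
$$(d^*)^TQ'd^*=-(d^*)^TQ^*e\le\big[(1+\omega/2)(d^*)^TQ'd^*\big]^{1/2}\big[e^TQ^*e\big]^{1/2}.$$
Hence $(d^*)^TQ'd^*\le(1+\omega/2)\,e^TQ^*e$. Both terms in (21) are nonnegative, and so
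$$\Gamma(d^*,w^*)\le(1+\omega/2)G. \tag{22}$$

The matrix in (15) is a sum of positive semidefinite matrices. Its range is therefore the sum of the range of $Q'$ and the span of $\{p_i\mid y_i'>0\}$. Since $\mathcal A$ is nonempty, this range contains $\nabla_xL(x,y')$. Thus (15) is consistent.

The computed pair $(d,w)$ minimizes the convex function
$$\Phi(d,w)=\Gamma(d,w)+\tfrac\kappa2\|w\|^2$$
over $\mathcal A$. Indeed, a direction $(\dot d,\dot w)$ parallel to $\mathcal A$ satisfies $Q'\dot d=-\sum_iy_i'\dot w_ip_i$. The derivative of $\Phi$ in this direction is
$$\sum_i\dot w_i\big(\kappa w_i-y_i'q_i(x)-y_i'p_i^Td\big),$$
which vanishes by (16). By convexity and (22),
$$\Phi\le(1+\omega/2)G+\kappa\omega^2/8 \tag{23}$$
on the whole segment from $(d^*,w^*)$ to $(d,w)$.

Suppose that $\|w\|>\omega$. The segment then contains a point whose second component has norm $\omega$. At that point (20) and (23) give
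$$(1-\omega)G+\kappa\omega^2/2\le(1+\omega/2)G+\kappa\omega^2/8,$$
that is, $\kappa\omega\le4G$. This is impossible, since $\kappa\omega=5\varepsilon$ and $G\le\varepsilon$. Hence a bound is returned.

Finally, (23) and $\omega=\eta/4\le1/4$ yield
$$\Pi^*-\ell=\frac{\Gamma(d,w)}{1-\omega}-G\le\frac{\frac32\omega G+\frac58\omega\varepsilon}{1-\omega}\le\frac{17}{24}\,\eta\varepsilon.\qquad∎$$

We can now prove our main result.

**THEOREM 3.6.** (Asymptotic exactness) *There is $c>0$, depending only on the data, such that the following holds for all $\varepsilon>0$, $\eta\in(0,1)$ and $(u,h)\in\mathcal U\times\mathcal H$.*

(a) *If Procedure B returns a bound, then $\hat y=y(\hat h,\hat\lambda)$ with $\hat h\in\mathcal H$ and $\hat\lambda\ge0$, and*
$$\ell\le\underline\varphi(\hat h,\hat\lambda)\le\varphi(\hat h)\le\Pi^*.$$

(b) *If $\delta(u,h)\le c\,\eta^{2M+2}$ and $\psi(u)-\Pi^*\le\varepsilon$, then Procedure B returns a bound, and*
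$$\Pi^*-\ell\le\eta\varepsilon.$$

*Proof.* Part (a) follows from Lemma 3.5(a), (13) and (3). For $\delta(u,h)\le1$, the pair $(x,y)$ of Step 0 lies in a fixed bounded set. By (14) and Lemma 3.4, the first hypothesis of (b) implies (17) if $c$ is small enough. Since $q_0(x)=\psi(u)$, Lemma 3.5(b) completes the proof. ∎

To turn this into a stopping rule, let $\bar u^k$ be a point among $u^1,\dots,u^k$ with the least value of $\psi$. We say that the *$\varepsilon$-test is passed* at iteration $k$ if Procedure B, applied to $(\bar u^k,h(k))$, returns a bound with $\psi(\bar u^k)-\ell\le\varepsilon$. If $\Pi^*$ were known, one could stop at
$$T(\varepsilon)=\min\{k\mid\psi(u^k)-\Pi^*\le\varepsilon\}.$$

**COROLLARY 3.7.** (Finite termination) *Let (5) hold and fix $\eta\in(0,1)$. There is an index $k_\eta$, depending on the sequence but not on $\varepsilon$, such that the $\varepsilon$-test is passed at every iteration*
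$$k\ge\max\{k_\eta,\ T((1-\eta)\varepsilon)\}.$$
*Whenever the test is passed, $\psi(\bar u^k)-\varphi(\hat h)\le\varepsilon$. In particular, it is never passed before iteration $T(\varepsilon)$.*

*Proof.* By (5), $\psi(\bar u^k)\to\Pi^*$. Coercivity gives $\operatorname{dist}(\bar u^k,\mathcal U^*)\to0$. The saddle points form a product set, so $\delta(\bar u^k,h(k))\to0$. Choose $k_\eta$ such that this distance is at most $c\,\eta^{2M+2}$ for $k\ge k_\eta$.

If also $k\ge T((1-\eta)\varepsilon)$, then Theorem 3.6(b) gives $\psi(\bar u^k)-\ell\le(1-\eta)\varepsilon+\eta\varepsilon=\varepsilon$. The remaining assertions follow from Theorem 3.6(a). ∎

**REMARK 3.8.** Lemmas 3.4 and 3.5 do not use the mechanical meaning of (12). They hold for every convex quadratically constrained quadratic program that has a Karush–Kuhn–Tucker point. Steps 1–3 thus give an asymptotically exact test for any such program, along any bounded sequence of feasible points and nonnegative multipliers with $\rho\to0$. □

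**3.5. The subgradient algorithm.** The method of [14, 16] starts at $u^1\in\mathcal U$. It selects $h^k\in\arg\max_{h\in\mathcal H}\Pi(u^k,h)$ and computes
$$\xi^k=K(h^k)u^k-f,\qquad u^{k+1}=P_{\mathcal U}(u^k-\alpha_k\xi^k),\qquad h(k)=\frac1k\sum_{j=1}^kh^j. \tag{24}$$
Here $P_{\mathcal U}$ is the Euclidean projection, and $\alpha_k=1/(a+bk)$ with $a\ge0$ and $b>0$. If $\{\xi^k\}$ is bounded, then $u^k$ converges to a point of $\mathcal U^*$ and $\operatorname{dist}(h(k),\mathcal H^*)\to0$; see [16, Thm. 4.3], restated as [14, Thm. 3.2].

**COROLLARY 3.9.** *Theorem 3.3 and Corollary 3.7 apply to (24) for every $u^1\in\mathcal U$, $a\ge0$ and $b>0$.*

*Suppose in addition that $\psi(u)-\Pi^*\ge\frac\mu2\operatorname{dist}(u,\mathcal U^*)^2$ on $\mathcal U$ for some $\mu\ge4b$. If the $\varepsilon$-test is made at $k=1,2,4,\dots$, then the method stops after $O(1/\varepsilon)$ iterations and $O(\log(1/\varepsilon))$ linear systems as $\varepsilon\to0$. These constants may also depend on $u^1$, $a$, $b$ and $\eta$.*

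*Proof.* The two estimates needed are standard; see [1] and [8]. Put $d_k=\operatorname{dist}(u^k,\mathcal U^*)$ and $G_k=\psi(u^k)-\Pi^*$. Since $\xi^k\in\partial\psi(u^k)$,
$$d_{k+1}^2\le d_k^2-2\alpha_kG_k+\alpha_k^2\|\xi^k\|^2. \tag{25}$$
Compactness of $\mathcal H$ and $\mathcal U^*$ gives $\|\xi^k\|^2\le c(1+d_k^2)$. Hence $1+d_{k+1}^2\le(1+c\alpha_k^2)(1+d_k^2)$. As $\sum\alpha_k^2<\infty$, we obtain $\|\xi^k\|\le\Lambda$ for some $\Lambda$. The cited theorem now yields (5).

For the second assertion, write $A_k=a+bk$. Multiply (25) by $A_k^2$, and use $G_k\ge2b\,d_k^2$ and $A_k^2-2bA_k\le A_{k-1}^2$. This gives
$$A_kG_k\le A_{k-1}^2d_k^2-A_k^2d_{k+1}^2+\Lambda^2.$$
Summation shows that $\min_{j\le k}G_j\le2(a^2d_1^2+k\Lambda^2)/(bk^2)$. Thus $T(\varepsilon)=O(1/\varepsilon)$, and Corollary 3.7 applies. ∎

## 4. A Small Example

One instance, solved in closed form, separates the new bounds from the earlier ones and shows that (8) is sharp.

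**4.1. The structure.** A loaded node is joined by a stiff bar to a contact node, and by a weaker bar to a fixed support. Let
$$K_1=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad K_2=\begin{pmatrix}1/4&0\\0&0\end{pmatrix},\qquad f=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=(0\ \ 1),$$
with $g=0$, $V=1$, $\underline h=0$ and $\overline h=(1,1)$. The design $(\frac12,\frac12)$ is stable. Minimizing in the variables $u_1-u_2$ and $u_1$ gives
$$\underline\varphi(h,\lambda)=-\frac{\lambda^2}{2h_1}-\frac{2(1-\lambda)^2}{h_2},\qquad\varphi(h)=-\frac1{2(h_1+h_2/4)}. \tag{26}$$
A fraction with zero denominator is read as $0$ if its numerator vanishes, and as $+\infty$ otherwise. The unique solution is $u^*=(1,0)$, $h^*=(1,0)$, $\lambda^*=1$, with $\Pi^*=-\frac12$.

Run (24) from $u^1=(\frac12,0)$ with $a+b>1$. By induction, $h(k)=(1,0)$ and $u^k=(1-e_k,0)$, where $e_{k+1}=(1-\alpha_k)e_k>0$. Thus
$$e_k=\Theta(k^{-1/b}),\qquad\psi(u^k)-\Pi^*=\tfrac12e_k^2,\qquad T(\varepsilon)=\Theta(\varepsilon^{-b/2}).$$

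**4.2. Comparison of the bounds.** Rule (2) gives $\tilde\lambda^k=1-e_k$. By (26),
$$\underline\varphi(h(k),\tilde\lambda^k)=-\infty\quad\text{for every }k.$$
The thresholded rule of [14, Remark 3.9] gives $1-e_k$ or $0$, with the same outcome. The criterion of [14] therefore never stops this run.

Adding material to the void makes the bound finite, but not accurate. For every $h\in\mathcal H$, (26) and the Cauchy–Schwarz inequality give
$$\underline\varphi(h,\tilde\lambda^k)\le-\tfrac12(1+e_k)^2\le\Pi^*-e_k.$$

Bounds assembled from subgradients behave similarly. For $j\le k$ and a fixed $D>0$, the linearization of $\psi$ at $u^j$ takes the value
$$\Pi^*-\tfrac12e_j^2-De_j\le\Pi^*-De_k$$
at the point $(1+D,0)$. Any bound obtained by minimizing a convex combination of these linearizations over a region containing that point has error at least $De_k$.

Both alternatives therefore need $\Omega(\varepsilon^{-b})$ iterations to certify accuracy $\varepsilon$. By Corollary 3.7, the $\varepsilon$-test needs $\Theta(\varepsilon^{-b/2})$. Procedure A returns $\lambda=1$ and the exact value $\Pi^*$ at every iteration of this run.

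**4.3. Sharpness.** Now start at $u^1=0$, where $h^1=(0,1)$ is a permitted choice, and take $b\le1$ and $a+b>1$. The recursion for $e_k$ is unchanged, but $h(k)=(1-\frac1k,\frac1k)$. Hence $\delta_k=\Theta(1/k)$, while (26) gives
$$\Pi^*-\varphi(h(k))\ge\frac3{8k}.$$
By (3), no multiplier rule can improve the order in (8).

The same inequality shows why Procedure B must change the design. Certifying $h(k)$ itself takes at least $3/(8\varepsilon)$ iterations, even with an exact contact analysis. The $\varepsilon$-test again takes $\Theta(\varepsilon^{-b/2})$.
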